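\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Qt}{\widetilde{Q}}

\begin{document}

\title{\textbf{Optimized quantum $f$-divergences and a dimension-free classical upper bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde's optimized quantum $f$-divergence reduces to a scalar optimization when its arguments commute. This paper asks how far that classical formula controls non-commuting states. For every operator anti-monotone $f$ and any two finite-dimensional states, the second invertible, I prove that the optimized $f$-divergence is at most its classical value on the Nussbaum--Szko\l a distributions, once the second distribution is divided by $2^9$. For power functions, and without this factor, the bound is the Araki--Lieb--Thirring inequality. Three constructions limit any improvement. A pair of qubit states shows that the factor cannot be one. If $f$ is only continuous and non-increasing, then the optimal worst-case factor is the dimension $d$. If one classical pair must bound the divergences from both sides for all operator anti-monotone $f$, then the optimal worst-case factor is again $d$, however the pair is chosen. As an application, the smooth max-relative entropy, with purified-distance smoothing, exceeds that of the Nussbaum--Szko\l a distributions by at most nine bits, at the same smoothing parameter.
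\end{abstract}

\section{Introduction}

A quantum measure of distinguishability is often best understood by comparing it with a classical one. The quantum relative entropy is the cleanest case. Nussbaum and Szko\l a \cite{NS09} attached a pair of probability distributions $(p,q)$ to any two quantum states, and the relative entropy of the states equals that of the distributions. The same holds for each of Petz's quantum $f$-divergences \cite{P86}, so that one classical pair carries this whole family.

The sandwiched R\'enyi relative entropies \cite{MDSFT13,WWY14} lie outside Petz's family. Wilde \cite{W18} accommodated them by optimizing over an auxiliary state in Petz's formula, and he proved that the resulting optimized $f$-divergence $\Qt_f$ obeys data processing whenever $f$ is operator anti-monotone. Later work treated recoverability and von Neumann algebras \cite{GW21}, as well as maps beyond channels \cite{L21}; see also the survey \cite{RRBLT26}. Two other observations in \cite{W18} are the starting point here. First, setting the auxiliary state equal to the first argument gives Petz's divergence, which is therefore a lower bound on $\Qt_f$. Second, for commuting states, $\Qt_f$ is an optimization over probability distributions. How far can the first be reversed, and what does the second say about states that do not commute?

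For power functions, the Araki--Lieb--Thirring inequality \cite{LT76,A90} gives an answer. It implies that the sandwiched R\'enyi relative entropy is at most the Petz--R\'enyi relative entropy of the same order \cite{WWY14,DL14}, which can be written as $\Qt_f(\rho\Vert\sigma)\leq\Qt_f(p\Vert q)$. The usual proofs depend on the multiplicativity of powers. For general $f$, I know of no earlier bound of this kind beyond the elementary one in \eqref{eq:trivial} below, which loses a factor of the dimension.

In this paper, I prove that for finite-dimensional states $\rho$ and $\sigma$, with $\sigma$ invertible, and for every operator anti-monotone $f$,
\begin{equation}\label{eq:intro}
\Qt_f(\rho\Vert\sigma)\leq\Qt_f(p\Vert q/2^9).
\end{equation}
The division adds nine bits to every log-likelihood ratio, whatever the dimension, the spectra, and the function $f$. Thus, among all pairs with the same Petz divergences, commuting pairs maximize every such optimized $f$-divergence up to nine bits. I do not determine the best constant, but I show that it exceeds one: the exact Araki--Lieb--Thirring inequality does not extend to all operator anti-monotone functions.

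The situation is very different if one asks for a two-sided estimate, of the kind that is available for Petz's divergences. Measuring in an eigenbasis of $\sigma$ gives a classical pair that estimates all of these optimized divergences to within $\log d$ bits, in the manner of the familiar pinching arguments \cite{HP91,TH13}. I prove that no classical pair does better in the worst case, even if it does not come from a measurement.

One benefit of \eqref{eq:intro} is a new bound on the smooth max-relative entropy. Tomamichel and Hayashi \cite{TH13} compared that quantity with the Nussbaum--Szko\l a distributions, at the price of shifting the smoothing parameter and adding a term that depends on the spectrum of $\sigma$. Later comparisons with hypothesis testing \cite{ABJT19,RLD25} have no spectral term, but they shift the smoothing parameter or have corrections that depend on it. The upper bound obtained here keeps the smoothing parameter and loses an absolute constant.

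Section~\ref{sec:def} fixes the definitions, and Section~\ref{sec:main} proves \eqref{eq:intro}. Section~\ref{sec:examples} shows that neither the constant nor the hypothesis on $f$ can be dropped. Section~\ref{sec:petz} identifies the functions for which the lower bound by Petz's divergence can be reversed. Section~\ref{sec:models} proves the lower bound on two-sided classical estimates, and Section~\ref{sec:smooth} treats the smooth max-relative entropy. Section~\ref{sec:conclusion} closes with some open questions.

\section{Optimized $f$-divergence and Nussbaum--Szko\l a distributions}\label{sec:def}

Throughout, $X\neq0$ is positive semi-definite and $Y$ is positive definite on a Hilbert space of finite dimension $d$, and $\log$ has base two. The function $f:(0,\infty)\to\mathbb{R}$ is continuous and non-increasing, and we write
\begin{equation}
g(\nu)\equiv f(1/\nu).
\end{equation}

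\begin{definition}[Optimized quantum $f$-divergence \cite{W18}]
For $\tau>0$, let $\Delta(Z)=YZ\tau^{-1}$. Using the Hilbert--Schmidt inner product, set
\begin{equation}
\Qt_f(X\Vert Y;\tau)\equiv\langle X^{1/2},f(\Delta)(X^{1/2})\rangle,\qquad
\Qt_f(X\Vert Y)\equiv\sup_{\tau>0,\ \Tr\tau\leq1}\Qt_f(X\Vert Y;\tau).
\end{equation}
\end{definition}

Fix spectral decompositions $X=\sum_ix_i|\psi_i\rangle\langle\psi_i|$ and $Y=\sum_jy_j|\phi_j\rangle\langle\phi_j|$, and put $|\xi_j\rangle=X^{1/2}|\phi_j\rangle$. Then
\begin{equation}\label{eq:rows}
\Qt_f(X\Vert Y;\tau)=\sum_j\langle\xi_j|g(\tau/y_j)|\xi_j\rangle,\qquad\sum_j|\xi_j\rangle\langle\xi_j|=X.
\end{equation}
Since $\tau\leq I$, it follows that
\begin{equation}\label{eq:pure}
\Qt_f(X\Vert Y)\leq\Tr\{Xf(Y)\},\quad\text{with equality if $X$ has rank one.}
\end{equation}
For the equality, let $\tau$ tend to the projection onto the support of $X$.

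For finite vectors $p'\geq0$ and $q'>0$, the classical version is
\begin{equation}\label{eq:classical}
\Qt_f(p'\Vert q')\equiv\sup\Big\{\sum_zp'_z\,g(t_z/q'_z):t_z>0,\ \sum_zt_z\leq1\Big\}.
\end{equation}
Replacing $q'$ by $q'/K$ is the same as relaxing the constraint to $\sum_zt_z\leq K$. We use two results of \cite{W18}, both for operator anti-monotone $f$: the quantity $\Qt_f$ does not increase under quantum channels, and on diagonal operators it equals \eqref{eq:classical}.

\begin{definition}[Nussbaum--Szko\l a pair \cite{NS09}]
Let $w_{ij}=|\langle\psi_i|\phi_j\rangle|^2$. On the letters $(i,j)$ with $w_{ij}>0$, define
\begin{equation}
p_{ij}\equiv x_iw_{ij},\qquad q_{ij}\equiv y_jw_{ij}.
\end{equation}
\end{definition}

The symbols $p$ and $q$ always denote this pair. Choosing $t_{ij}=w_{ij}/d$ and applying \eqref{eq:pure} gives the elementary bound
\begin{equation}\label{eq:trivial}
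\Qt_f(X\Vert Y)\leq\Qt_f(p\Vert q/d).
\end{equation}

\begin{remark}
For $\alpha>1$ and $f(x)=x^{(1-\alpha)/\alpha}$, we have from \cite{W18} that
\begin{equation}
\Qt_f(X\Vert Y)=\big\Vert Y^{(1-\alpha)/2\alpha}XY^{(1-\alpha)/2\alpha}\big\Vert_\alpha,\qquad
\Qt_f(p\Vert q)=\big[\Tr\{X^\alpha Y^{1-\alpha}\}\big]^{1/\alpha}.
\end{equation}
So $\Qt_f(X\Vert Y)\leq\Qt_f(p\Vert q)$ is the Araki--Lieb--Thirring inequality. The same is true for $\alpha\in[1/2,1)$ and $f(x)=-x^{(1-\alpha)/\alpha}$.
\end{remark}

We also need some standard facts \cite{B97}. If $f$ is operator anti-monotone on $(0,\infty)$, then $f$ is smooth and convex, and $g$ is operator monotone and operator concave. Concavity of $g$ says that $g'(\nu)$ is non-increasing, and convexity of $f$ says that $\nu^2g'(\nu)$ is non-decreasing. Hence, if $f$ is not constant, then $g'>0$ everywhere, and $\zeta\equiv1/g'$ satisfies
\begin{equation}\label{eq:growth}
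1\leq\zeta(\nu')/\zeta(\nu)\leq(\nu'/\nu)^2\qquad\text{for }\nu\leq\nu'.
\end{equation}

\section{Classical upper bound}\label{sec:main}

The difficulty in proving \eqref{eq:intro} is that $\tau$ need not commute with $X$. As in \cite{TH13}, we sort the eigenvalues of $X$ into dyadic blocks. The pinching inequality would then dominate $\tau$ by a block-diagonal operator, but it multiplies the trace by the number of blocks. We avoid this loss in two steps:
\begin{enumerate}
\item \textit{Block-diagonal comparison}: Find a block-diagonal operator $A$, with trace comparable to that of $\tau$, which controls how $\tau$ connects different blocks.
\item \textit{Operator Young inequality}: Use $A$ to build a block-diagonal operator $T\geq\tau$, adapted to $g$. Its trace can be large, but only on account of eigenvalues at which $g$ is correspondingly flat.
\end{enumerate}

\begin{proposition}[Block-diagonal comparison]\label{prop:block}
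Let $\tau>0$, let $\{\Pi_k\}_{k\in\mathbb{Z}}$ be mutually orthogonal projections summing to $I$, and set $W_k=\sum_l2^{-|k-l|/4}\Pi_l$. There exists $A>0$, commuting with every $\Pi_k$, such that $\Tr A\leq\frac72\Tr\tau$ and
\begin{equation}\label{eq:column}
\Vert W_k^{1/2}\tau u\Vert=\Vert Au\Vert\qquad\text{for all $k$ and all $u$ in the range of $\Pi_k$.}
\end{equation}
\end{proposition}

\begin{proof}
Take $A=\sum_k(\Pi_k\tau W_k\tau\Pi_k)^{1/2}$, for which \eqref{eq:column} is immediate. By the H\"older and Cauchy--Schwarz inequalities,
\begin{equation}
\Tr A=\sum_k\Vert W_k^{1/2}\tau\Pi_k\Vert_1\leq\sum_k\sqrt{\Tr\{W_k\tau\}\Tr\{\Pi_k\tau\}}\leq\Big(\sum_{m\in\mathbb{Z}}2^{-|m|/4}\Big)^{1/2}\Tr\tau.
\end{equation}
The last sum is less than $12<(7/2)^2$.
\end{proof}

For a function $g$ that is bounded above, define the non-decreasing function
\begin{equation}\label{eq:conjugate}
G(x)\equiv\sup_{\nu>0}\{g(\nu)-\nu/x\},\qquad x>0.
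\end{equation}
If $\tau$ commutes with $X>0$, then $g(\tau)\leq G(X)+B$ with $B=\tau X^{-1}$, and $\Tr\{XB\}=\Tr\tau$. The following proposition removes the assumption of commutativity.

\begin{proposition}[Operator Young inequality]\label{prop:young}
Let $X,\tau>0$. There exists $B\geq0$, with $\Tr\{XB\}\leq2^9\Tr\tau$, such that
\begin{equation}\label{eq:young}
g(\tau)\leq G(X)+B
\end{equation}
for every operator monotone $g:(0,\infty)\to\mathbb{R}$ that is bounded above.
\end{proposition}

\begin{proof}
Let $\Pi_k$ be the spectral projection of $X$ for $[2^k,2^{k+1})$, and let $\hat X=\sum_k2^k\Pi_k$, so that $\hat X\leq X\leq2\hat X$. With $A$ from Proposition~\ref{prop:block}, set $B=72A\hat X^{-1}$. This operator is positive and independent of $g$, and
\begin{equation}
\Tr\{XB\}\leq2\Tr\{\hat XB\}=144\Tr A\leq504\Tr\tau.
\end{equation}

The claim is trivial for constant $g$. Otherwise $\zeta=1/g'$ is continuous and satisfies \eqref{eq:growth}, and it tends to infinity because $g$ is bounded above. Choose an orthonormal basis $\{e_b\}_b$ with $\hat Xe_b=\hat x_be_b$ and $Ae_b=a_be_b$. Define
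\begin{equation}
\nu_b\equiv\min\{\nu\geq36a_b:\zeta(\nu)\geq\hat x_b/2\},\qquad r_b\equiv\zeta(\nu_b)/\hat x_b,\qquad Te_b\equiv\nu_br_be_b.
\end{equation}
Then $r_b\geq1/2$, and for each $b$, either $r_b=1/2$ or $\nu_b=36a_b$. We show that $g(T)\leq G(\hat X)+B$ and that $\tau\leq T$. These imply \eqref{eq:young}, because $g$ is operator monotone, and because $G(\hat X)\leq G(X)$ for the commuting operators $\hat X\leq X$.

\medskip\noindent\textbf{Proof that $g(T)\leq G(\hat X)+B$:} The concave function $g$ lies below its tangent at $\nu_b$. Together with \eqref{eq:conjugate}, this gives
\begin{equation}
g(\nu_br_b)\leq g(\nu_b)+\frac{\nu_b(r_b-1)}{r_b\hat x_b}\leq G(\hat x_b)+\Big(2-\frac1{r_b}\Big)\frac{\nu_b}{\hat x_b}.
\end{equation}
The last term vanishes if $r_b=1/2$. Otherwise it is at most $72a_b/\hat x_b$, which is the eigenvalue of $B$ on $e_b$.

\medskip\noindent\textbf{Proof that $\tau\leq T$:} For integers $n$ and $k$, let the cell $(n,k)$ consist of the indices $b$ with $2^n\leq\nu_b<2^{n+1}$ and $\hat x_b=2^k$. All sums below run over non-empty cells. Put
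\begin{equation}
r_{nk}\equiv\zeta(2^n)/2^k,\qquad\bar r_{nk}\equiv\max\{r_{nk},1/2\}.
\end{equation}
By \eqref{eq:growth}, every $b$ in the cell satisfies $r_{nk}\leq r_b\leq4r_{nk}$. So $r_{nk}\geq1/8$ and $r_b\geq\bar r_{nk}$. Also by \eqref{eq:growth},
\begin{equation}\label{eq:distance}
|k-l|\leq|\log r_{nk}|+|\log r_{ml}|+2(m-n)\qquad\text{for }m\geq n.
\end{equation}

Let $v$ be a unit vector and $u=T^{-1/2}v$. Write $v_{nk}$ and $u_{nk}$ for their components in the cell $(n,k)$, and set $u_n=\sum_ku_{nk}$ and $u_{\geq n}=\sum_{m\geq n}u_m$. Since $\langle u_n|\tau|u_n\rangle\geq0$, we obtain from \eqref{eq:column} that
\begin{equation}\label{eq:triangular}
\langle u|\tau|u\rangle\leq2\operatorname{Re}\sum_n\langle u_{\geq n}|\tau|u_n\rangle\leq2\sum_{n,k}\Vert W_k^{-1/2}u_{\geq n}\Vert\,\Vert Au_{nk}\Vert.
\end{equation}
Using $a_b\leq\nu_b/36$, the two factors obey
\begin{equation}
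\Vert Au_{nk}\Vert^2\leq\frac{2^{n+1}}{36^2\,\bar r_{nk}}\Vert v_{nk}\Vert^2,\qquad
\Vert W_k^{-1/2}u_{\geq n}\Vert^2\leq\sum_{m\geq n}\sum_l\frac{2^{|k-l|/4}}{2^m\,\bar r_{ml}}\Vert v_{ml}\Vert^2.
\end{equation}
Define $h(r)=\max\{r,1/r\}^{1/4}/\max\{r,1/2\}$. Multiplying the two bounds and applying \eqref{eq:distance} gives
\begin{equation}
\Vert W_k^{-1/2}u_{\geq n}\Vert^2\Vert Au_{nk}\Vert^2\leq\frac2{36^2}\Vert v_{nk}\Vert^2\,h(r_{nk})\sum_{m\geq n}\sum_l2^{-(m-n)/2}h(r_{ml})\Vert v_{ml}\Vert^2.
\end{equation}
Insert this in \eqref{eq:triangular} and apply Cauchy--Schwarz to the sum over $(n,k)$:
\begin{equation}\label{eq:schur}
\langle u|\tau|u\rangle^2\leq\frac8{36^2}\sum_{m,l}h(r_{ml})\Vert v_{ml}\Vert^2\sum_{n\leq m}2^{-(m-n)/2}\sum_kh(r_{nk}).
\end{equation}
The function $h$ is decreasing, so $h(r_{ml})\leq h(1/8)<7/2$. For fixed $n$, the numbers $r_{nk}$ are at least $1/8$ and differ from one another by factors of at least two. Therefore
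\begin{equation}
\sum_kh(r_{nk})\leq\sum_{i\geq-3}h(2^i)=2\big(8^{1/4}+4^{1/4}+2^{1/4}\big)+\frac1{1-2^{-3/4}}<12.
\end{equation}
Finally, $\sum_{i\geq0}2^{-i/2}<7/2$. The right side of \eqref{eq:schur} is thus at most $8\cdot\frac72\cdot\frac72\cdot12/36^2=1176/1296<1$. So $T^{-1/2}\tau T^{-1/2}\leq I$, as required.
\end{proof}

It matters that $B$ does not depend on $g$, because \eqref{eq:rows} involves a different function for each eigenvalue of $Y$. We now arrive at the main result.

\begin{theorem}[Classical upper bound]\label{thm:main}
Let $f$ be operator anti-monotone on $(0,\infty)$, and let $X\geq0$ and $Y>0$ act on a finite-dimensional Hilbert space, with Nussbaum--Szko\l a pair $(p,q)$. Then
\begin{equation}
\Qt_f(X\Vert Y)\leq\Qt_f(p\Vert q/2^9).
\end{equation}
\end{theorem}

\begin{proof}
Set $C=2^9$, fix $\tau>0$ with $\Tr\tau\leq1$, and assume that $f$ is not constant. It suffices to bound $\Qt_f(X\Vert Y;\tau)$ when $f$ is bounded above. Indeed, the functions $f(x+\delta)$ are operator anti-monotone and bounded above, and they increase to $f$ as $\delta\searrow0$.

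The function $\Phi(c)=\Qt_f(p\Vert q/c)$ is finite, concave, and non-decreasing on $(0,\infty)$. Let $\lambda$ be a supergradient of $\Phi$ at $C$. Since $g$ is strictly increasing, $\Phi(C)<\lim_{c\to\infty}\Phi(c)$, and so $\lambda>0$. For all positive numbers $t_{ij}$, we have that
\begin{equation}\label{eq:lagrange}
\sum_{i,j}\big[p_{ij}\,g(t_{ij}/q_{ij})-\lambda t_{ij}\big]\leq\Phi\Big(\sum_{i,j}t_{ij}\Big)-\lambda\sum_{i,j}t_{ij}\leq\Phi(C)-\lambda C.
\end{equation}
Put $g_j(\nu)=g(\nu/y_j)/\lambda$, and let $G_j$ be its conjugate as in \eqref{eq:conjugate}. If $x_i>0$ and $t_{ij}=w_{ij}\nu$, then the $(i,j)$ term on the left equals $\lambda p_{ij}[g_j(\nu)-\nu/x_i]$. Optimizing each term separately, with $t_{ij}\to0$ when $x_i=0$, yields
\begin{equation}\label{eq:dual}
\lambda\sum_{i,j:\,x_i>0}p_{ij}G_j(x_i)\leq\Phi(C)-\lambda C.
\end{equation}

All of the vectors $\xi_j$ lie in the support of $X$. Let $\tau'$ be the compression of $\tau$ to that subspace, and apply Proposition~\ref{prop:young} there, to $X$ and $\tau'$. Then
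\begin{align}
\Qt_f(X\Vert Y;\tau)&\leq\lambda\sum_j\langle\xi_j|g_j(\tau')|\xi_j\rangle\\
&\leq\lambda\sum_j\langle\xi_j|G_j(X)|\xi_j\rangle+\lambda\Tr\{XB\}\\
&\leq\lambda\sum_{i,j:\,x_i>0}p_{ij}G_j(x_i)+\lambda C\leq\Phi(C).
\end{align}
The first inequality follows from \eqref{eq:rows} and the operator Jensen inequality \cite{HP03}, and the second from \eqref{eq:young}. The third uses $|\langle\psi_i|\xi_j\rangle|^2=p_{ij}$ and $\Tr\{XB\}\leq C$. The last is \eqref{eq:dual}.
\end{proof}

\section{Examples limiting the upper bound}\label{sec:examples}

\subsection{The exact Araki--Lieb--Thirring inequality does not extend}

\begin{proposition}\label{prop:qubit}
For the operator anti-monotone function $f(x)=1/(1+3x)$, there are invertible qubit states $\rho$ and $\sigma$ such that $\Qt_f(\rho\Vert\sigma)>\Qt_f(p\Vert q/K)$ for all $0<K<77/75$.
\end{proposition}

\begin{proof}
Take
\begin{equation}
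\rho=\frac15\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad
\sigma=\frac1{20}\begin{bmatrix}13&3\sqrt3\\3\sqrt3&7\end{bmatrix},\qquad N=\rho-\sigma.
\end{equation}
Direct multiplication gives $N^2=\frac9{100}I$, $\Tr\{\rho N\}=\frac9{100}$, and $(I-N)\rho(I-N)=\frac{91}{100}\sigma$. The first two identities show that
\begin{equation}
\tau=\tfrac{100}{91}\rho^{1/2}(I-N)(I+3N)\rho^{1/2}
\end{equation}
is an invertible state. The third shows that $Z=\frac14(I+3N)\rho^{1/2}$ satisfies $\sigma Z\tau^{-1}=\frac14(I-N)\rho^{1/2}$. Hence $Z+3\Delta(Z)=\rho^{1/2}$, and
\begin{equation}
\Qt_f(\rho\Vert\sigma)\geq\Qt_f(\rho\Vert\sigma;\tau)=\Tr\{\rho^{1/2}Z\}=\tfrac{127}{400}.
\end{equation}

The state $\sigma$ is the rotation of $\rho$ through $\pi/6$. With the letters suitably ordered, $p=\frac1{20}(12,3,4,1)$ and $q=\frac1{20}(12,3,1,4)$. For $a,b,t>0$, elementary calculus gives
\begin{equation}
\frac{at}{t+3b}\leq\frac3{16}t+\Big(\sqrt a-\frac34\sqrt b\Big)_+^2.
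\end{equation}
Summing over the four letters, we find that $\Qt_f(p\Vert q/K)\leq\frac3{16}K+\frac18$. This is less than $\frac{127}{400}$ when $K<77/75$.
\end{proof}

\subsection{Functions that are not operator anti-monotone}

The classical quantity \eqref{eq:classical} obeys data processing as soon as $g$ is concave and non-decreasing. In that larger class, the elementary bound \eqref{eq:trivial} is already optimal.

\begin{proposition}\label{prop:general}
Let $d\geq2$ and $0<K<d$. There exist invertible states $\rho$ and $\sigma$ on $\mathbb{C}^d$ and a continuous non-increasing $f$, with $g$ concave, such that $\Qt_f(\rho\Vert\sigma)>\Qt_f(p\Vert q/K)$.
\end{proposition}

\begin{proof}
Normalization can be ignored: scaling $X$ scales both sides, and a scaling of $Y$ can be absorbed in $f$. We let $R\to\infty$ with $d$ fixed, and all indices run from $1$ to $d$.

Set $x_k=R^{4k}$ and $X=\sum_kx_k|k\rangle\langle k|$. Apply the Gram--Schmidt procedure, in increasing order of $k$, to the vectors $v_k=\sum_{l\geq k}R^{-l}|l\rangle$, and call the result $\{\phi_k\}_k$. Since $R^kv_k\to|k\rangle$, we have $w_{kk}\to1$. The span of $v_1,\ldots,v_{k-1}$ is that of $|1\rangle,\ldots,|k-2\rangle,v_{k-1}$, and so
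\begin{equation}
\phi_k=\alpha_kv_k+\beta_k|k-1\rangle,\qquad|\alpha_k|\leq R^k,\quad|\beta_k|\leq1,\quad\beta_1=0.
\end{equation}
Let $e=\sum_lR^l|l\rangle$, and let $\Pi$ project onto its span. Then $\Vert\xi_k-\alpha_ke\Vert=O(R^{2k-1})$, whence
\begin{equation}\label{eq:aligned}
\Vert\Pi\xi_k\Vert^2=\Vert\xi_k\Vert^2-O(x_k/R^2).
\end{equation}

Now take $y_k=R^{8dk}$ and $Y=\sum_ky_k|\phi_k\rangle\langle\phi_k|$, and define
\begin{equation}
g(\nu)=\sum_l\frac1{x_l}\min\{y_l\nu,1\},\qquad c_k=\sum_{l\geq k}\frac1{x_l}=O(1/x_k).
\end{equation}
We have $g\geq0$ and $g(1/y_k)\geq c_k$. Letting $\tau\to\Pi$ in \eqref{eq:rows} and using \eqref{eq:aligned}, we obtain
\begin{equation}\label{eq:quantum-side}
\Qt_f(X\Vert Y)\geq\sum_kc_k\Vert\xi_k\Vert^2-o(1).
\end{equation}

For the classical side, let $\sum_{i,k}t_{ik}\leq K$, and expand $p_{ik}\,g(t_{ik}/q_{ik})$ as a sum over $l$. Each term with $l<k$ is at most $(x_iy_l/x_ly_k)t_{ik}\leq R^{-4d}t_{ik}$. The terms with $l\geq k$ total at most $p_{ik}c_k$. When $i=k$, we can bound the term $l=k$ by $t_{kk}$, in place of $p_{kk}/x_k=w_{kk}$. Since $\sum_ip_{ik}=\Vert\xi_k\Vert^2$, it follows that
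\begin{equation}
\Qt_f(p\Vert q/K)\leq\sum_kc_k\Vert\xi_k\Vert^2-\sum_kw_{kk}+K+o(1).
\end{equation}
This falls short of \eqref{eq:quantum-side} by $d-K-o(1)$.
\end{proof}

\section{Comparison with Petz's $f$-divergence}\label{sec:petz}

In this section, $\rho$ is a state and $f$ is operator anti-monotone. In the convention of \cite{W18}, Petz's divergence is
\begin{equation}
Q_f(\rho\Vert Y)=\sum_{i,j:\,p_{ij}>0}p_{ij}f(q_{ij}/p_{ij}).
\end{equation}
It is obtained by letting $\tau\to\rho$, so that Theorem~\ref{thm:main} completes the chain
\begin{equation}\label{eq:chain}
Q_f(\rho\Vert Y)\leq\Qt_f(\rho\Vert Y)\leq\Qt_f(p\Vert q/2^9).
\end{equation}

Both ends depend only on the distribution of $q/p$ under $p$, which is the information that the Petz divergences contain. For the right end, this is because letters with equal ratios can be merged, by concavity of $g$. Among bounds that use only this information, the left end is optimal, and the right end is optimal up to the constant. Indeed, the pure state $\sum_z\sqrt{p_z}|z\rangle$ and the operator $\sum_z(q_z/p_z)|z\rangle\langle z|$, with both sums over $p_z>0$, have the same Petz divergences as $(\rho,Y)$, and they attain the left end by \eqref{eq:pure}. The commuting pair $(p,q)$ also has the same Petz divergences, and its optimized divergence is $\Qt_f(p\Vert q)$.

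We can now say exactly when the first inequality in \eqref{eq:chain} can be reversed.

\begin{proposition}[Reverse inequality]
Let $f$ be operator anti-monotone on $(0,\infty)$ and not constant. The following are equivalent:
\begin{enumerate}
\item There is $K\geq1$ such that $\Qt_f(\rho\Vert Y)\leq Q_f(\rho\Vert Y/K)$ for all states $\rho$ and all $Y>0$, in every finite dimension.
\item There are constants $0<m\leq M<\infty$ such that $m\leq-xf'(x)\leq M$ for all $x>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The second condition says that $m\leq\nu g'(\nu)\leq M$. Assume it, and let $C=2^9$. Since $(\ln u)_+\leq u/e$, every letter with $p_z>0$ satisfies
\begin{equation}
g(t_z/q_z)\leq g(Cp_z/q_z)+\frac{Mt_z}{eCp_z}.
\end{equation}
Hence $\Qt_f(p\Vert q/C)\leq Q_f(\rho\Vert Y/C)+M/e$. Also, $g(\nu)+M/e\leq g(e^{M/(em)}\nu)$. So Theorem~\ref{thm:main} gives the first condition with $K=Ce^{M/(em)}$.

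Conversely, assume the first condition. For $a,b>0$ and $\delta=1/(4K)$, take $\rho=\operatorname{diag}(\delta,1-\delta)$, $Y=\operatorname{diag}(\delta/a,(1-\delta)/b)$, and $\tau=I/2$. Then
\begin{equation}
\delta g(2Ka)+(1-\delta)g(b/2)\leq\delta g(Ka)+(1-\delta)g(Kb).
\end{equation}
By concavity, $\delta Ka\,g'(2Ka)\leq Kb\,g'(b/2)$. As $a$ and $b$ are arbitrary, $\nu g'(\nu)\leq16K^2\nu'g'(\nu')$ for all $\nu,\nu'>0$. Since $g'>0$, the second condition follows.
\end{proof}

\section{Two-sided classical models}\label{sec:models}

The two ends of \eqref{eq:chain} can be far apart, and one might hope that a better choice of distributions would estimate the optimized divergences from both sides.

\begin{definition}[Classical model]
A pair of vectors $p'\geq0$ and $q'>0$, of any finite length and any normalization, is a classical model of $(X,Y)$ with distortion $K$ if
\begin{equation}\label{eq:model}
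\Qt_f(p'\Vert q')\leq\Qt_f(X\Vert Y)\leq\Qt_f(p'\Vert q'/K)
\end{equation}
for every operator anti-monotone $f$ on $(0,\infty)$.
\end{definition}

\begin{theorem}[Optimal distortion]\label{thm:model}
Let $d\geq2$. Every pair of states $\rho$ and $\sigma>0$ on $\mathbb{C}^d$ has a classical model with distortion $d$. For every $K<d$, there is such a pair, with $\rho$ pure, that has no classical model with distortion $K$.
\end{theorem}

\begin{proof}
For the first claim, let $(p',q')$ be the outcome distributions of a measurement in an eigenbasis of $\sigma$. The left inequality in \eqref{eq:model} is data processing. The right one follows from \eqref{eq:pure} and the choice $t_z=1/d$.

For the second claim, we can again ignore normalization, because the class of functions is invariant under dilations. Let $R\geq4$, let indices run from $0$ to $d-1$, and set
\begin{equation}
|\psi\rangle=\sum_lR^{-l}|l\rangle,\qquad X=|\psi\rangle\langle\psi|,\qquad Y=\sum_lR^{-4l}|l\rangle\langle l|.
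\end{equation}
By \eqref{eq:pure}, $\Qt_f(X\Vert Y)=\sum_lR^{-2l}g(R^{4l})$. This expression is additive in $g$, whereas a classical pair has to share one probability distribution $t$ among the summands. To exploit this, define the operator monotone functions
\begin{equation}
g_k(\nu)=\frac{R^{-2k}\nu}{1+\nu/s_k},\qquad s_k=R^{4k+1},
\end{equation}
which satisfy $0\leq g_k(\nu)\leq\min\{R^{-2k}\nu,R^{2k+1}\}$ for $\nu\geq0$. Suppose that $(p',q')$ is a model with distortion $K$.

Let $t\geq0$ have total mass $b>0$. Apply the left inequality in \eqref{eq:model} to the function $\nu\mapsto g_k(b\nu)$. Using the first bound on $g_k$ for $l\leq k$ and the second for $l>k$, we get
\begin{equation}\label{eq:single}
\sum_zp'_z\,g_k(t_z/q'_z)\leq\sum_lR^{-2l}g_k(bR^{4l})\leq\frac{b+1/R}{1-R^{-2}}.
\end{equation}
Zero entries of $t$ are allowed by continuity, and the bound is trivial if $b=0$.

Now let $g=\sum_kg_k$. We claim that every $\nu>0$ can be split into numbers $\nu_k\geq0$ such that
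\begin{equation}\label{eq:split}
\sum_k\nu_k\leq(1+2R^{-1/2})\nu,\qquad g(\nu)\leq(1+R^{-1/2})\sum_kg_k(\nu_k).
\end{equation}
Let $m$ be the least index with $\nu\leq Rs_m$, or $m=d-1$ if there is none. Put $\nu_k=R^{1/2}s_k$ for $k<m$, $\nu_m=\nu$, and $\nu_k=0$ for $k>m$. If $m>0$, then $\sum_{k<m}\nu_k\leq2R^{1/2}s_{m-1}\leq2R^{-1/2}\nu$, which gives the first inequality. For $k<m$, we have $g_k(\nu)\leq R^{2k+1}=(1+R^{-1/2})g_k(\nu_k)$. If $m<d-1$, then $\nu\leq Rs_m$, and so
\begin{equation}
\sum_{k>m}g_k(\nu)\leq\frac{R^{-2m}\nu}{R^2-1}\leq\frac{g_m(\nu)}{R-1}\leq R^{-1/2}g_m(\nu).
\end{equation}
This proves \eqref{eq:split}.

Given $t>0$ of total mass at most $K$, split each ratio $t_z/q'_z$ in this way. We obtain $d$ vectors whose masses total at most $(1+2R^{-1/2})K$, and we apply \eqref{eq:single} to each. On the other hand, $\Qt_f(X\Vert Y)\geq\sum_kR^{-2k}g_k(R^{4k})=d/(1+1/R)$. The right inequality in \eqref{eq:model} therefore forces
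\begin{equation}\label{eq:forced}
\frac d{1+1/R}\leq\frac{1+R^{-1/2}}{1-R^{-2}}\Big[(1+2R^{-1/2})K+\frac dR\Big].
\end{equation}
If $K<d$, this fails for all sufficiently large $R$.
\end{proof}

\begin{remark}
Already for $R=100$, inequality \eqref{eq:forced} forces $K\geq d/2$, while $Y$ has condition number $\kappa=10^{8(d-1)}$. So a loss of $\log\log\kappa-O(1)$ bits, which is the order of the spectral term in \cite{TH13}, is also unavoidable for classical models in the sense of \eqref{eq:model}.
\end{remark}

\section{Smooth max-relative entropy}\label{sec:smooth}

For a state $\rho$, an operator $Y>0$, and $\varepsilon\in[0,1)$, the smooth max-relative entropy with purified-distance smoothing over subnormalized states is \cite{TH13}
\begin{equation}
D_{\max}^\varepsilon(\rho\Vert Y)\equiv\log\min\big\{\lambda:0\leq\tilde\rho\leq\lambda Y,\ \Tr\tilde\rho\leq1,\ \Vert\rho^{1/2}\tilde\rho^{1/2}\Vert_1^2\geq1-\varepsilon^2\big\}.
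\end{equation}
We relate it to the operator anti-monotone functions $f_s(x)=s/(s+x)$. The argument combines a standard variational formula for resolvents (compare \cite{K86}) with a minimax step of the kind used in \cite{ABJT19}.

\begin{proposition}
For all finite-dimensional states $\rho$ and $\sigma>0$ and all $\varepsilon\in[0,1)$,
\begin{equation}
D_{\max}^\varepsilon(\rho\Vert\sigma)\leq D_{\max}^\varepsilon(p\Vert q)+9.
\end{equation}
The constant $9$ cannot be replaced by zero.
\end{proposition}

\begin{proof}
Let $\mathcal{K}(\rho\Vert Y)$ be the set of pairs $(a,b)$ for which some operator $Z$ satisfies
\begin{equation}
\Tr\{\rho^{1/2}Z\}=1,\qquad\Vert Z\Vert_2^2\leq a,\qquad\Vert Y^{-1/2}Z\Vert_\infty^2\leq b.
\end{equation}
The last condition means that $ZZ^\dagger\leq bY$. This subset of $[1,\infty)\times(0,\infty)$ is closed and convex, and it is stable under increasing either coordinate. With $\theta=1-\varepsilon^2$, we have
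\begin{equation}\label{eq:region}
D_{\max}^\varepsilon(\rho\Vert Y)\leq\log\lambda\quad\Longleftrightarrow\quad(1/\theta,\lambda/\theta)\in\mathcal{K}(\rho\Vert Y).
\end{equation}
Indeed, given $Z$, take $\tilde\rho=\theta ZZ^\dagger$. Given $\tilde\rho$, take $Z=\tilde\rho^{1/2}U/\Vert\rho^{1/2}\tilde\rho^{1/2}\Vert_1$, with the unitary $U$ supplied by the polar decomposition.

Next, $1-f_s(\Delta)=(1+s\Delta^{-1})^{-1}$. For a positive definite map $M$ and a vector $\xi\neq0$, the minimum of $\langle Z,MZ\rangle$ subject to $\langle\xi,Z\rangle=1$ is $1/\langle\xi,M^{-1}\xi\rangle$. Therefore
\begin{equation}
\frac1{1-\Qt_{f_s}(\rho\Vert Y;\tau)}=\min_{\Tr\{\rho^{1/2}Z\}=1}\Big[\Vert Z\Vert_2^2+s\Tr\{Z^\dagger Y^{-1}Z\tau\}\Big].
\end{equation}
Both sides extend continuously to $\tau\geq0$. The bracket is convex in $Z$ and affine in $\tau$, so Sion's minimax theorem \cite{S58} gives
\begin{equation}\label{eq:support}
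\frac1{1-\Qt_{f_s}(\rho\Vert Y)}=\min_{(a,b)\in\mathcal{K}(\rho\Vert Y)}(a+sb).
\end{equation}
By the separation theorem, $\mathcal{K}$ is the intersection of the half-planes given by these minima for $s>0$. Theorem~\ref{thm:main} thus implies that $\mathcal{K}(p\Vert q/2^9)\subseteq\mathcal{K}(\rho\Vert\sigma)$, and the inequality follows from \eqref{eq:region}.

If the inequality held with constant zero for all $\varepsilon$, then \eqref{eq:region} would give $\mathcal{K}(p\Vert q)\subseteq\mathcal{K}(\rho\Vert\sigma)$. By \eqref{eq:support} with $s=1/3$, this contradicts Proposition~\ref{prop:qubit}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For operator anti-monotone $f$, the classical formula for the optimized $f$-divergence, evaluated on the Nussbaum--Szko\l a pair, bounds the quantum value from above to within nine bits in every finite dimension. This extends the Araki--Lieb--Thirring inequality, up to a constant, to the whole class for which Wilde proved data processing. Some constant is necessary. In the worst case, the loss becomes exactly $\log d$ bits if one allows all continuous non-increasing functions, or if one asks a single classical pair for estimates on both sides.

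Several questions remain. The best constant in Theorem~\ref{thm:main} lies between $77/75$ and $2^9$, and I have not determined it. It would also be interesting to know which functions, besides the powers and the logarithm, admit the constant one. Finally, since the bound does not involve the dimension, it is natural to look for a version in the von Neumann algebraic setting of \cite{GW21}. The present proof uses the trace and does not apply there directly.

\end{document}
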